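# On permanents over algebras with a polynomial identity

Claude

*Autonomous unpublished manuscript*

Let $A=(a_{ij})$ be an $m\times n$ matrix over a ring, with $m\le n$, and put $M=\{1,\dots,m\}$ and $N=\{1,\dots,n\}$. Its *permanent* is
$$
\operatorname{per}A=\sum_{\sigma}a_{1\sigma(1)}\,a_{2\sigma(2)}\cdots a_{m\sigma(m)},
$$
with one term for each injection $\sigma\colon M\to N$ and the factors multiplied in row order. Björklund, Husfeldt, Kaski, and Koivisto [5] evaluate it with $O(mn2^m)$ operations when the ring is commutative. Their bound for general rings grows like $n^{m/2}$, and they point to commutativity as the apparent reason for the gap. But the commutative law $xy-yx=0$ is only the simplest polynomial identity that a ring can satisfy. Which other identities would do?

This note shows that, for finite-dimensional algebras over a field, every identity will do. If the algebra satisfies an identity of bounded degree, the permanent can be evaluated in time single-exponential in $m$, linear in $n$, and polynomial in the dimension. The reason is structural: products of $m$ elements of such an algebra can be carried out in a *commutative* algebra that is not much larger.

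Throughout, an *algebra* $R$ is associative, has a unit $1\neq0$, and has finite dimension $D$ over a field $F$. It is given by a basis and a multiplication table. It *satisfies an identity* of degree $d$ if some nonzero polynomial of degree $d$ in noncommuting variables, with coefficients in $F$, vanishes on all of $R$. *Time* counts arithmetic operations and zero tests in $F$, and *space* counts stored elements of $F$ other than the input. Thus, unlike the algorithms of [5], ours works with the coordinates of the entries.

**Theorem 1.** *For every $d\ge2$ there are constants $c$ and $k$ such that (i) and (ii) hold for every field $F$, every $D$-dimensional $F$-algebra $R$ that satisfies an identity of degree at most $d$, and every $m\geq 1$.*

*(i) There are a commutative $F$-algebra $C$ of dimension at most $c^mD^k$ and linear maps $\iota_1,\dots,\iota_m\colon R\to C$ and $\pi\colon C\to R$ such that*
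$$
x_1x_2\cdots x_m=\pi\big(\iota_1(x_1)\,\iota_2(x_2)\cdots\iota_m(x_m)\big)\qquad\text{for all }x_1,\dots,x_m\in R .
$$

*(ii) The permanent of any $m\times n$ matrix over $R$ can be computed in time $O(c^mD^kn)$ and space $O(c^mD^k)$, by a deterministic algorithm that is given neither $d$ nor the identity.*

*(iii) Conversely, any constants for which (i) holds satisfy $c,k\ge\lfloor d/2\rfloor$. In particular, no constants work for all algebras.*

Earlier algorithms for general noncommutative entries have an exponent of $n$ that grows with $m$. Kaski, Koivisto, and Korhonen [14] extended the bound $n^{m/2+O(1)}$ to semirings, and Arvind, Chatterjee, Datta, and Mukhopadhyay [3] attained it with explicit branching programs. The only fixed-parameter algorithms we know of for noncommutative entries expand each row in a basis and then call a commutative algorithm. This takes time $(2D)^m$ up to polynomial factors [3], so it covers algebras of bounded dimension, and likewise matrices of bounded order $r$ over a commutative ring. Algebras with a fixed identity need not embed in such matrices for any bounded $r$. For instance, in characteristic zero the exterior algebra on $2r$ generators satisfies $[[x,y],z]=0$ but violates the Amitsur–Levitzki identity of $r\times r$ matrices [1]. For square determinants over a fixed algebra, the effect of identities was studied by Chien and Sinclair [9] and Bläser [6], mostly with negative results. The dimensions that we bound below are related to codimensions of generalized identities. Gordienko [12] found their asymptotics for each fixed algebra in characteristic zero, whereas we need a bound that is uniform in the algebra.

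We start with the commutative algebra and the algorithm, neither of which needs an identity. The construction is a multilinear version of the apolar algebra, which has been used for algorithms by Brand and Pratt [7] and for commutative branching programs by Bhargava and Tengse [4].

Call the elements of $M$ *positions*. For $I\subseteq M$, let $R_I$ be the tensor product of copies of $R$ indexed by $I$, with $R_\emptyset=F$. If $I$ and $J$ are disjoint, $u\in R_I$, and $v\in R_J$, we regard $u\otimes v$ as an element of $R_{I\cup J}$, each factor keeping its position. Let $\mu\colon R_I\to R$ be the linear map that multiplies the factors in increasing order of position. Define
$$
K_I=\{u\in R_I:\ \mu(u\otimes v)=0\text{ for all }v\in R_{M\setminus I}\},\qquad C_I=R_I/K_I .
$$
For disjoint $I$ and $J$ we have $K_I\otimes R_J\subseteq K_{I\cup J}$. Also, $\mu$ vanishes on $K_I$, since the other positions can be filled with $1$.

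Make $C=\bigoplus_{I\subseteq M}C_I$ into an algebra as follows. The product of the classes of $u\in R_I$ and $v\in R_J$ is the class of $u\otimes v$ if $I\cap J=\emptyset$, and is zero otherwise. This product is well defined, associative, and commutative. Let $\iota_i(x)$ be the class of $x$ in $C_{\{i\}}$, and let $\pi$ act as $\mu$ on $C_M$ and as zero on the other summands. Then the equation in Theorem 1(i) holds. Writing
$$
w=\max_{I\subseteq M}\dim C_I ,
$$
we have $\dim C\le2^mw$. Moreover $w\ge D$, because $C_M\cong R$.

In $C$ we are free to multiply in column order, so the dynamic programming algorithm of [5] for commutative entries applies. Put $\alpha(\emptyset,0)=1$ and $\alpha(I,0)=0$ for $I\ne\emptyset$, and for $j=1,\dots,n$ compute
$$
\alpha(I,j)=\alpha(I,j-1)+\sum_{i\in I}\alpha(I\setminus\{i\},j-1)\,\iota_i(a_{ij})\ \in\ C_I . \tag{1}
$$
By induction, $\alpha(I,j)$ is the sum of the products $\prod_{i\in I}\iota_i(a_{i\sigma(i)})$ over all injections $\sigma\colon I\to\{1,\dots,j\}$. Hence $\operatorname{per}A=\pi(\alpha(M,n))$.

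To run (1) we need coordinates in the spaces $C_I$. We obtain them by repeated pruning of spanning sets, in the manner of Raz and Shpilka [17]. Let $B$ be the given basis of $R$. For each $I$ we find a set $B_I$ of tensor products of elements of $B$ whose classes form a basis of $C_I$. Start with $B_\emptyset=\{1\}$ and treat the nonempty sets $I$ in increasing order of their largest element $i^*$. With $J=\{1,\dots,i^*\}\setminus I$, both $B_J$ and $B_{I\setminus\{i^*\}}$ are already known.

Define the *signature* of $u\in R_I$ as the list of the elements $\mu(u\otimes v)$ for $v\in B_J$. It vanishes if $u\in K_I$. Conversely, suppose it vanishes. Since $B_J$ and $K_J$ together span $R_J$, we get $\mu(u\otimes v)=0$ for all $v\in R_J$. The positions after $i^*$ only multiply this on the right, so $u\in K_I$. Thus signatures embed $C_I$ in $F^{wD}$.

The classes of the tensors $u\otimes b$, with $u\in B_{I\setminus\{i^*\}}$ and $b\in B$, span $C_I$. Gaussian elimination on their signatures selects $B_I$. Once all the bases are known, the same method expresses $u\otimes b$ in the basis $B_I$ for every $i\in I$, $u\in B_{I\setminus\{i\}}$, and $b\in B$ placed at position $i$. These are the tables needed in (1).

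For each $I$ there are at most $mwD$ signatures to compute. Each takes time $O(mwD^2)$ to compute and $O(w^2D)$ to reduce. Each product in (1) takes time $O(w^2D)$. As $D\le w$, the whole algorithm runs in
$$
\text{time }\ O(m^22^mw^5+mn2^mw^3)\qquad\text{and space }\ O(m2^mw^4). \tag{2}
$$

It remains to bound $w$. The obvious bound $\dim C_I\le D^{|I|}$ is attained by full matrix algebras, as we shall see. We prove that an identity of degree at most $d$ forces
$$
\dim C_I\le (s!)^{3s|I|}\,D^{4^s},\qquad\text{where } s=3d^8 . \tag{3}
$$
Together with (2), this gives Theorem 1(i) and (ii) with $c=8(s!)^{15s}$ and $k=5\cdot4^s$.

The proof of (3) uses one result from the theory of polynomial identities; see also [11, Chapter 4].

**Theorem 2** (Regev [18], Latyshev [15]). *If an algebra $R$ over any field satisfies an identity of degree at most $d$, then for every $L$ the $L!$ maps $R^L\to R$ given by $(x_1,\dots,x_L)\mapsto x_{\sigma(1)}\cdots x_{\sigma(L)}$, $\sigma\in S_L$, span a vector space of dimension at most $(d-1)^{2L}$.*

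It yields an identity that permutes $s$ factors of a product while the others stay in place. Such *sparse* identities are standard [2, 13]. We include a proof because we need one that works for the positions listed in any order.

**Lemma 3.** *Suppose that $R$ satisfies an identity of degree at most $d$, and let $s=3d^8$. There are scalars $\gamma_\sigma$, $\sigma\in S_s$, with $\gamma_{\mathrm{id}}=1$ and the following property. Let $p_1,\dots,p_s$ be distinct positions, in any order, and let $z_1,\dots,z_s\in R$. Place the tensor $\sum_\sigma\gamma_\sigma\,z_{\sigma(1)}\otimes\cdots\otimes z_{\sigma(s)}$ at these positions, the $j$th factor at $p_j$, and fill the other positions arbitrarily. Then $\mu$ maps the result to zero.*

*Proof.* For $\tau\in S_s$, consider the map $R^{2s-1}\to R$ given by
$$
u_\tau=z_{\tau(1)}\,y_1\,z_{\tau(2)}\,y_2\cdots y_{s-1}\,z_{\tau(s)} .
$$
By Theorem 2, these maps span a space $U$ of dimension at most $d^{4s}$. Replacing each argument $z_j$ by $z_{\sigma(j)}$ is a linear operator $T_\sigma$ on $U$, with $T_\sigma u_\tau=u_{\sigma\tau}$. Since $s!>(s/3)^s=d^{8s}\ge(\dim U)^2$, there is a nontrivial relation $\sum_\sigma\gamma_\sigma T_\sigma=0$. After multiplying it by a suitable operator $T_{\rho}$ and a scalar, we may assume $\gamma_{\mathrm{id}}=1$. Then $\sum_\sigma\gamma_\sigma u_{\sigma\tau}=0$ for every $\tau$.

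Now choose $\tau$ so that $p_{\tau(1)}<\dots<p_{\tau(s)}$. By linearity we may assume that each of the other positions holds an element of $R$. Let $y_0,\dots,y_s$ be the products of these elements over the $s+1$ gaps, an empty product being $1$. The value of $\mu$ is $y_0\big(\sum_\sigma\gamma_\sigma u_{\sigma\tau}\big)y_s=0$. ∎

For $1\le t\le s$, view $S_t$ as the subgroup of $S_s$ that fixes $t+1,\dots,s$, and put
$$
\theta_t(z_1,\dots,z_t)=\sum_{\sigma\in S_t}\gamma_\sigma\,z_{\sigma(1)}\otimes\cdots\otimes z_{\sigma(t)} .
$$
Thus $\theta_1(z)=z$, and $\theta_s$ is the tensor of Lemma 3. For $t<s$ and $z_{t+1}=x$ we have the *exchange rule*
$$
\theta_t(z_1,\dots,z_t)\otimes x\;=\;\theta_{t+1}(z_1,\dots,z_t,x)\;-\sum_{\sigma\in S_{t+1}\setminus S_t}\gamma_\sigma\,z_{\sigma(1)}\otimes\cdots\otimes z_{\sigma(t+1)} . \tag{4}
$$
In each of the $t\cdot t!$ subtracted terms, $x$ is one of the first $t$ factors. So a variable either joins a larger tensor $\theta_{t+1}$ or moves to a position that we have chosen for it. The first alternative can occur only a bounded number of times before the product vanishes. This resembles the familiar exchange of a variable into an alternating set in the presence of a Capelli identity; see [13].

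To keep track of the cost of these exchanges we use ranks of coefficient matrices, as in Nisan's work [16]. Let $f$ be an $F$-valued multilinear form in finitely many variables, each ranging over $R$. For a set $X$ of variables and an assignment $\xi\in R^X$, let $f|_\xi$ be the resulting form in the other variables. Let $\operatorname{rk}_Xf$ be the dimension of the span of all the forms $f|_\xi$. This is the rank of the matrix of values of $f$, with rows indexed by assignments to $X$ and columns by assignments to the other variables. Hence it is subadditive in $f$, it is at most $D^{|X|}$, and it does not increase when variables outside $X$ are fixed. The next lemma is essentially a rank inequality of Cadney, Huber, Linden, and Winter [8].

**Lemma 4.** *If $X$ and $Y$ are disjoint sets of variables, then both $\operatorname{rk}_Xf$ and $\operatorname{rk}_{X\cup Y}f$ are at most*
$$
\operatorname{rk}_Yf\cdot\max_{\eta\in R^Y}\operatorname{rk}_X(f|_\eta).
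$$
*In particular, $\operatorname{rk}_{X\cup Y}f\le\operatorname{rk}_Xf\cdot\operatorname{rk}_Yf$.*

*Proof.* Choose $\eta_1,\dots,\eta_r\in R^Y$, with $r=\operatorname{rk}_Yf$, such that the forms $f|_{\eta_j}$ are a basis of the span of all the $f|_\eta$. Then $f=\sum_j g_j\cdot f|_{\eta_j}$, where each $g_j$ depends only on $Y$. With respect to either $X$ or $X\cup Y$, the $j$th summand has rank at most $\operatorname{rk}_X(f|_{\eta_j})$. ∎

Fix a linear functional $\varphi\colon R\to F$. The dimension of $R$ enters through the following observation. Let $P\subseteq M$ be a union of $\ell$ disjoint intervals. Suppose that $u\in R_P$ depends only on the variables in a set $Y$, and that $v\in R_{M\setminus P}$ depends only on the other variables. Then
$$
\operatorname{rk}_Y\,\varphi(\mu(u\otimes v))\le D^{\ell}. \tag{5}
$$
Indeed, the form depends on $u$ only through the element of $R^{\otimes\ell}$ obtained by multiplying out each interval, and this dependence is linear.

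We now describe the forms that arise in the course of the exchanges. A *constant* is a fixed element of $R$. For $1\le t\le s$ and $q\ge0$, a *layout of level $t$ with $q$ gadgets* is a filling of the positions of the following kind.

- There are positions $p(i,g)$, for $1\le i\le2^{t-1}$ and $1\le g\le q$, that increase strictly in the lexicographic order of $(i,g)$.
- *Gadget $g$* is a sequence of $t$ distinct positions, chosen from $p(1,g),\dots,p(2^{t-1},g)$ and listed in any order. It holds the tensor $\theta_t(z_1,\dots,z_{t-1},x_g)$, where $x_g$ is a variable and the $z_j$ are constants that may depend on $g$.
- Every position outside the gadgets holds either a constant or an *outer* variable that occurs nowhere else.

A layout defines a tensor in $R_M$, and its *form* is the value of $\varphi\circ\mu$ on this tensor. Put
$$
k_s=0,\qquad k_t=2k_{t+1}+2^{t+1}+1\quad\text{for }1\le t<s .
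$$

**Lemma 5.** *If $f$ is the form of a layout of level $t$ with $q$ gadgets, and $X=\{x_1,\dots,x_q\}$, then*
$$
\operatorname{rk}_Xf\le(s!)^{3(s-t)q}\,D^{k_t}.
$$

*Proof.* If $q=0$, the rank is at most $1$. If $t=s$ and $q\ge1$, then $f=0$ by Lemma 3. We proceed by downward induction on $t$. Let $t<s$ and $\ell=2^{t-1}$, and suppose first that $q=2h$ with $h\ge1$. Put $X_1=\{x_1,\dots,x_h\}$ and $X_2=\{x_{h+1},\dots,x_{2h}\}$. We bound $\operatorname{rk}_{X_1}f$ in four steps.

*Fixing the second half.* Let $P$ be the union of the $\ell$ intervals from $p(i,h+1)$ to $p(i,2h)$, for $1\le i\le\ell$. It contains the gadgets $h+1,\dots,2h$ and is disjoint from the gadgets $1,\dots,h$. Let $Y$ consist of $X_2$ and the outer variables located in $P$. By (5), $\operatorname{rk}_Yf\le D^\ell$. So by Lemma 4 there is an $\eta\in R^Y$ with
$$
\operatorname{rk}_{X_1}f\le D^\ell\operatorname{rk}_{X_1}(f|_\eta).
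$$
In $f|_\eta$ no variable is located in $P$. Each gadget $h+g$ now holds a tensor $\theta_t(z_1,\dots,z_t)$ whose arguments are all constants.

*Exchanging.* Expand each gadget $g\le h$ into its $t!$ terms. In each term $x_g$ occupies a single position, and the other positions of the gadget hold constants. For every $g\le h$, apply (4) to the $t$ positions of gadget $h+g$ followed by the position of $x_g$. This writes $f|_\eta$ as a linear combination of at most
$$
\big(t!\,(1+t\cdot t!)\big)^h\le(s!)^{2h}
$$
forms $f'$. In each of them, every variable $x_g\in X_1$ is either *promoted*, meaning that it is the last argument of a tensor $\theta_{t+1}$, or *moved*, meaning that it occupies a single position in $P$. Fix one such $f'$, and let $X'$ and $X''$ be its sets of promoted and moved variables.

*The promoted variables.* Put $p'(2i-1,g)=p(i,g)$ and $p'(2i,g)=p(i,h+g)$ for $1\le i\le\ell$ and $1\le g\le h$. These positions increase lexicographically. The tensor $\theta_{t+1}$ that contains a promoted variable $x_g$ occupies positions of the form $p'(\cdot,g)$. Keep only the indices $g$ with $x_g\in X'$, and regard the variables in $X''$ as outer. This exhibits $f'$ as the form of a layout of level $t+1$ with at most $h$ gadgets. By induction,
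$$
\operatorname{rk}_{X'}f'\le(s!)^{3(s-t-1)h}D^{k_{t+1}} .
$$

*The moved variables.* Let $\xi\in R^{X'}$. In $f'|_\xi$ the tensors $\theta_{t+1}$ have constant arguments. Expanding them gives at most $(s!)^h$ terms, in each of which every position holds a constant or a single variable. The variables in $X''$ lie in $P$, and all other remaining variables lie outside $P$. By (5),
$$
\operatorname{rk}_{X''}(f'|_\xi)\le(s!)^hD^\ell .
$$

By Lemma 4, $\operatorname{rk}_{X_1}f'$ is at most the product of the last two bounds. Collecting the factors from the four steps, we obtain
$$
\operatorname{rk}_{X_1}f\le(s!)^{3(s-t)h}\,D^{k_{t+1}+2^t}.
$$
The same argument with the two halves interchanged gives the same bound for $\operatorname{rk}_{X_2}f$. Here we use that the positions of a gadget may be listed in any order. Multiplying the two bounds, as Lemma 4 allows, gives
$$
\operatorname{rk}_Xf\le(s!)^{3(s-t)q}\,D^{k_t-1}\qquad\text{for even }q, \tag{6}
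$$
which holds trivially for $q=0$ as well.

Finally, let $q$ be odd. By Lemma 4 we may fix $x_q$ at the cost of a factor $D$. Expanding gadget $q$ then gives at most $s!$ forms of layouts of level $t$ with $q-1$ gadgets. Applying (6) to each of them completes the induction. ∎

To deduce (3), let $I\subseteq M$. Place a separate variable at every position, and take the positions in $I$, in increasing order, as the gadgets of a layout of level $1$. Its form is $\varphi$ applied to the product of all $m$ variables. Solving the recurrence gives
$$
k_1=\sum_{t=1}^{s-1}\big(4^t+2^{t-1}\big)\le4^s-1 .
$$
By Lemma 5, the tensors $u\in R_I$ with $\varphi(\mu(u\otimes v))=0$ for all $v\in R_{M\setminus I}$ therefore form a subspace of codimension at most $(s!)^{3s|I|}D^{4^s-1}$. The space $K_I$ is the intersection of these subspaces as $\varphi$ runs over the $D$ coordinate functionals. This proves (3), and with it Theorem 1(i) and (ii).

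For the converse, suppose that some commutative algebra $C'$, with maps $\iota_i'$ and $\pi'$, satisfies the equation in Theorem 1(i). The linear map $R_I\to C'$ that sends $\bigotimes_{i\in I}x_i$ to $\prod_{i\in I}\iota'_i(x_i)$ has its kernel inside $K_I$. Hence $\dim C'\ge\dim C_I$ for every $I$.

Take $m=2q-1$, let $I$ be the set of odd positions, and let $R$ be the algebra of $r\times r$ matrices over $F$. By placing matrix units at the even positions and reading one entry of the product, we can extract any coordinate of a tensor in $R_I$ with respect to the basis of matrix units. So $K_I=0$ and $\dim C_I=r^{2q}$. For $r=\lfloor d/2\rfloor$ this algebra satisfies an identity of degree $2r\le d$ [1]. Letting $q\to\infty$ in $r^{2q}\le c^{2q-1}r^{2k}$ gives $c\ge\lfloor d/2\rfloor$.

Next keep $q=\lfloor d/2\rfloor$ fixed. Let $R$ consist of the $r\times r$ matrices over $F[\varepsilon]/(\varepsilon^{m+1})$ whose constant term is a scalar matrix. It has dimension $1+mr^2$. Every commutator is divisible by $\varepsilon^2$, so $R$ satisfies the identity $[x_1,x_2]\cdots[x_{2q-1},x_{2q}]=0$ of degree $2q\le d$. Using $\varepsilon$ times the matrix units, we find as before that $\dim C_I\ge r^{2q}$. Letting $r\to\infty$ gives $k\ge q$, and Theorem 1(iii) follows.

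We close with the scope of the result. Multiplying the $i$th summand in (1) by $(-1)^{|\{i'\in I\,:\,i'>i\}|}$ gives the same bounds for the rectangular determinant, in which each injection is signed by its number of inversions.

The algorithm is also fixed-parameter tractable in terms of bit operations. Suppose that the entries of $A$ are square integer matrices of any order, and that the ring they generate satisfies an identity of degree $d$ with coprime integer coefficients. The identity stays nontrivial modulo every prime. We can therefore compute a basis of the generated algebra and run the algorithm modulo polynomially many small primes, and then recover $\operatorname{per}A$ by Chinese remaindering. For fixed $d$ this takes $c^m$ times a polynomial in the input length.

The degree of that polynomial is unlikely to be independent of $d$. Let $H$ be the adjacency matrix of a graph on $N$, let $E_{jj}$ be the $j$th diagonal matrix unit, and put $a_{ij}=E_{jj}H$ for $i<m$ and $a_{mj}=E_{jj}$. For $m\ge2$, the entries of $\operatorname{per}A$ add up to twice the number of paths on $m$ vertices. Multiplying every $a_{ij}$ by $\varepsilon$, with $\varepsilon^{m+1}=0$, moves the instance into a ring of integer matrices of order $(m+1)n$ that satisfies an identity of degree at most $m+2$, as above. Counting these paths is #W[1]-hard [10]. So the problem is not fixed-parameter tractable in $m$ and $d$ jointly unless $\mathrm{FPT}=\#\mathrm{W}[1]$.

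Two questions remain. Our exponent $k$ is $2^{O(d^8)}$ while the lower bound is linear in $d$, and we do not know whether a polynomial in $d$ suffices. Also, commutative rings admit single-exponential time together with polynomial space [5], and we do not know whether every identity allows the same.
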